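# Exact distance maps and three-dimensional Voronoi diagrams of voxelized boundaries

Claude

*Autonomous unpublished manuscript*

### or how to find the heart of a potato from its skin

**Abstract.** Let $S$ be a set of integer points in a cube of side $L$, in fixed dimension $n\ge2$. Assume that $S$ is a hypersurface in the box-counting sense: at every scale $1\le m\le L$, it meets $O((L/m)^{n-1})$ cubes of the grid of step $m$. No smoothness or general position is required. For $n=3$, we prove that the Voronoi diagram of $S$, restricted to the cube, has $O(L^{2+\eta})$ faces for every $\eta>0$. The previous bound was $O(L^3)$, which is attained by surface samples with non-integer coordinates. For every $n$, we build in time $O(L^{n-1}\log^3L)$ a data structure that returns an exact nearest point of $S$, for any integer point of the cube, in time $O(\log L)$. Both results save almost a full dimension.

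**Key words.** kd-tree, distance transform, Voronoi diagram, Delaunay triangulation, digital surface, Macbeath region, lattice polytope

## 1. Introduction

**1.1. Motivation.** Rouquier, Alvarez, Reuillon and Wuillemin [17] approximate a blackbox set $V\subseteq[0,c]^n$ by a union $W$ of zones of a *kd*-tree. For a regular set and a precision $\varepsilon$, the tree has about $(c/\varepsilon)^{n-1}$ nodes, whereas the grid has $(c/\varepsilon)^n$ points.

In their application $V$ is a set of viable states, and the distance to the boundary measures how large a perturbation a state can tolerate. Their first two open problems are to compute this distance for all nodes, and to find a point where it is largest. Exact distance transforms [14, 15] answer both questions on the grid, but they visit every grid point, so the saved dimension is lost again.

There is a geometric reason to fear that this loss is unavoidable. The distance function is described by the Voronoi diagram of the boundary. Erickson [10] showed that $N$ evenly spread points on a cylinder in $\mathbb R^3$ can have a diagram of size $N^{3/2}$, which is the size of the full grid.

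We show that this cannot happen inside the search space when the points lie on the grid: the size is then $O(N^{1+\eta})$ for every surface that satisfies the box-counting condition and has $N=\Theta(L^2)$ points. Under the same box-counting condition, we also solve both problems exactly on the grid, in every fixed dimension, at the cost of the boundary up to logarithms.

**1.2. Representing distances.** The Voronoi diagram of a well-distributed surface sample in $\mathbb R^3$ has size $O(N)$ for a fixed polyhedral surface [4], and $O(N\log N)$ for a fixed generic smooth surface [5]. For a general fixed surface the bound is $O(N^{3/2})$ [11]. The first two results do not apply to voxelized surfaces, whose number of facets grows with the resolution. For integer points, a volume argument gives $O(L^3)$ [11, §2.1], which is again $N^{3/2}$. Diagrams of voxel boundaries are used in practice to approximate medial axes [18].

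For arbitrary point sets, the classical exact nearest neighbor structures need about $N^{\lceil n/2\rceil}$ space for logarithmic query time [8], or about $N^{1-1/\lceil n/2\rceil}$ query time for nearly linear space [13].

The closest work to our data structure is the hierarchy of Macbeath regions of Arya, da Fonseca and Mount [3], developed further by Abdelkader and Mount [1]. We borrow its design. In a cube of side $m$ at distance about $m$ from $S$, exactness on integer points requires a relative error of order $m^{-2}$, and the size bound of [3] is then $O(m^n)$. Our contribution is the bound $O(m^{n-1}\log m)$, with a construction that is almost as fast.

The Voronoi bound starts from Erickson's idea [11] of counting the edges between two clusters on a separating plane. It also uses a two-cluster variant of Andrews' theorem on lattice polytopes [2], which we derive from the cap coverings of Bárány and Larman [6]. See [7] for earlier applications of cap coverings to lattice points. Both proofs thicken a convex object before counting, an idea due to Dudley [9].

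## 2. Definitions and notations

**2.1. Problem description.** The input is a non-empty set $S\subseteq\mathbb Z^n\cap[0,L]^n$ of $N$ *sites*, where $n\ge2$ is fixed and $L\ge2$ is a power of two. Let $N_m$ be the number of half-open cubes of the grid $m\mathbb Z^n$ that meet $S$. The *skin* of $S$ is
$$\Lambda=\max\{m^{n-1}N_m : m=1,2,4,\dots,L\}.$$
We always have $\Lambda\ge\max(N,L^{n-1})$. The box-counting condition of the abstract says that $\Lambda=O(L^{n-1})$. We state the results for an arbitrary $S$.

A pair of sites $\{a,b\}$ is a *Delaunay edge* if $a$ and $b$ are exactly the nearest sites of some point $q$. We call $q$ a *witness* and $|q-a|$ its *radius*.

**THEOREM 2.1.** *Let $n=3$ and $\eta>0$. The number of Delaunay edges having a witness of radius at most $6L$ is $O(\Lambda L^\eta)$. The same bound holds for the total number of faces of*

1. *the Voronoi diagram of $S$ restricted to $[0,L]^3$;*
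2. *the Delaunay subdivision of $S$ together with the eight corners of $[-L,2L]^3$.*

**THEOREM 2.2.** *For every fixed $n\ge2$, a deterministic algorithm builds in time $O(\Lambda\log^3L)$ a structure of size $O(\Lambda\log^2L)$ that returns an exact nearest site of any point of $\mathbb Z^n\cap[0,L]^n$ in time $O(\log L)$.*

Time and size are counted in words of $O(\log L)$ bits.

To apply these results to [17], let $\varepsilon$ be the side of the smallest zones, take $\varepsilon/2$ as the unit of length, and put $S=\partial W\cap\mathbb Z^n$. The corners and centers of all zones are integer points. An integer point has the same distance to $S$ as to $\partial W$, because its projection on a box with integer corners is an integer point.

By [17, Theorem 4.1], $\partial W$ lies within $\varepsilon\sqrt n$ of $\partial V$. Hence $\Lambda=O((c/\varepsilon)^{n-1})$ whenever the $t$-neighborhood of $\partial V$ has volume $O(tc^{n-1})$ for $\varepsilon\le t\le c$. This covers every fixed Lipschitz boundary.

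**2.2. Notations.**

- $x\lesssim y$ means $x\le Cy$, where $C$ depends only on the dimension, and on $\eta$ in Section 6.
- $\mu$ is the Lebesgue measure, and $d(q)$ is the distance from $q$ to the sites.
- $g_s(q)=|q-s|^2-d(q)^2\ge0$ is the *slack* of the site $s$ at $q$.

For a convex function $\varphi:\mathbb R^k\to\mathbb R$ and $\delta>0$, put
$$M_\delta(q)=\{h:\varphi(q+h)+\varphi(q-h)-2\varphi(q)\le\delta\},$$
$$K_\delta(q)=\{p:\varphi(y)\ge\varphi(q)+2\langle p,y-q\rangle-\delta\ \text{ for all }y\}.$$
The *Macbeath region* $M_\delta(q)$ is a symmetric convex neighborhood of $0$. The set $K_\delta(q)$ of approximate slopes is convex and compact.

**2.3. Sketch of the method.** The function $|q|^2-d(q)^2$ is convex. We cover the search space by zones on which it is affine up to an error $\delta$, and halve $\delta$ until it equals $1$. Slacks at integer points are integers, so each final zone has a single correct answer for all its integer points. To count the zones, we show that their sets of slopes compete for a thin layer along a hypersurface.

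For the Voronoi diagram, a similar packing divides the Delaunay edges into families, each owning an area $\sigma$ on a separating plane. The sums of the lifted endpoints of a family span a lattice polytope of volume $O(\sigma^2)$. We prove that the number of edges is at most about the square root of this volume.

**2.4. Two lemmas on convex functions.** The first lemma collects standard properties of Macbeath regions.

**LEMMA 2.3.**

(a) *For $t\ge1$, $M_\delta(q)\subseteq M_{t\delta}(q)\subseteq tM_\delta(q)$.*

(b) *Let $g\ge0$ differ from $\varphi$ by an affine function. If $q'\in q+\theta M_\delta(q)$ with $0\le\theta\le1$, then $|g(q')-g(q)|\le\theta(g(q)+\delta)$.*

(c) *If $q'\in q+\frac1{16}M_\delta(q)$, then $\frac14M_\delta(q)\subseteq M_\delta(q')\subseteq4M_\delta(q)$.*

(d) *If $q+\theta M_\delta(q)$ meets $q'+\theta M_\delta(q')$ and $\theta\le\frac1{16}$, then $q'\in q+17\theta M_\delta(q)$.*

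*Proof.* (a) The second difference is convex in $h$ and vanishes at $0$.

(b) For $h\in M_\delta(q)$ we have $g(q\pm h)\le2g(q)+\delta$. Convexity gives the upper bound on $g(q\pm\theta h)$. The lower bound follows from $g(q+\theta h)+g(q-\theta h)\ge2g(q)$.

(c) Choose $g$ with $g(q)=0$. If $q'-q$ and $h$ belong to $\frac14M_\delta(q)$, then $g(q'\pm h)\le\delta/2$ by (b), so $h\in M_\delta(q')$. This is the first inclusion. It implies $q-q'\in\frac14M_\delta(q')$, so we may exchange $q$ and $q'$ in this argument.

(d) Applying (c) twice at a common point gives $M_\delta(q')\subseteq16M_\delta(q)$. ∎

**LEMMA 2.4.** *Suppose that the sets $q_i+\theta M_\delta(q_i)$ are pairwise disjoint, where $0<\theta\le1$. Write $K_i=K_\delta(q_i)$. For every measurable function $\chi\ge0$ on $\bigcup_iK_i$,*
$$\sum_i\mu(K_i)\inf_{K_i}\chi\ \lesssim\ \theta^{-k}\int_{\bigcup_iK_i}\chi .$$

*Proof.* We use the formula [16, §23]
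$$\max_{p\in K_\delta(q)}2\langle p,h\rangle=\inf_{t>0}\frac{\varphi(q+th)-\varphi(q)+\delta}{t}.$$
Subtract an affine function so that $\varphi\ge\varphi(q)=0$, and thus $0\in K_\delta(q)$. If $h\notin M_\delta(q)$, then $\varphi(q+h)>\delta/2$, after changing the sign of $h$ if necessary. The quotient is then at least $\delta/2$ for all $t$. Therefore
$$2\langle p'-p'',h\rangle<\delta/2\ \text{ for all }p',p''\in K_\delta(q)\quad\Longrightarrow\quad h\in M_\delta(q).\tag{2.1}$$

Discard the $K_i$ of measure zero. Let $z_i$ be the centroid of $K_i$, and put $K_i^\circ=\frac12(z_i+K_i)$. Minkowski's centroid inequality $K_i-K_i\subseteq(k+1)(K_i-z_i)$ gives
$$p+\tfrac1{2(k+1)}(K_i-K_i)\subseteq K_i\qquad\text{for }p\in K_i^\circ.\tag{2.2}$$
Since $\mu(K_i^\circ)=2^{-k}\mu(K_i)$, it suffices to show that a point $p$ belongs to $O(\theta^{-k})$ sets $K_i^\circ$.

Let $p\in K_i^\circ$. Let $g$ be the function $\varphi-2\langle p,\cdot\rangle$ minus its infimum, and let $E=\{g\le3\delta\}$. This set depends only on $p$. We have $g(q_i)\le\delta$, so $q_i+M_\delta(q_i)\subseteq E$ by Lemma 2.3(b).

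Conversely, for $y\in E$ and $p'\in K_i$,
$$2\langle p'-p,y-q_i\rangle\le g(y)-g(q_i)+\delta\le4\delta .$$
By (2.2) and (2.1), $E$ is bounded and contained in $q_i+17(k+1)M_\delta(q_i)$. So each of the disjoint sets $q_i+\theta M_\delta(q_i)$ with $p\in K_i^\circ$ occupies a fraction $\gtrsim\theta^k$ of $E$. ∎

## 3. Algorithm

**3.1. Cut the search space into cubes.** Start from $[0,L]^n$. A closed cube of side $m>1$ and diameter $r=m\sqrt n$ is cut into $2^n$ cubes if some site is at distance less than $4r$ from it. Each cube keeps the list of sites within distance $10r$.

There are $O(N_m)$ cubes of side $m$, and each site is in $O(1)$ lists per scale. This step therefore takes time $O(N\log L)$.

On every leaf we have $d\le10r$, because its parent was cut. For a leaf of side $1$, store the answers at its corners. Every other leaf $Q$ satisfies
$$4r\le d(q)\le10r\qquad(q\in Q).$$
We treat each such $Q$ separately. Let $o$ be its center.

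First, prune its list. On each line parallel to the $i$-th axis, keep the first listed site with $s_i>o_i+m/2$ and the last with $s_i<o_i-m/2$. Do this for every $i$, and discard the sites never kept. Every nearest site of a point of $Q$ survives.

Then add the $2n$ dummy sites $o\pm20nm\,e_i$, which are too far to be nearest to a point of $Q$. The resulting set $S_Q$ has diameter $O(r)$, and
$$\text{every ball of radius }t\ge1\text{ contains }O(t^{n-1})\text{ points of }S_Q.\tag{3.1}$$

Until the end of Section 5, distances and slacks refer to $S_Q$, and Macbeath regions refer to
$$\varphi(q)=|q|^2-d(q)^2=\max_{s\in S_Q}\big(2\langle q,s\rangle-|s|^2\big).$$
Each slack $g_s$ differs from $\varphi$ by an affine function.

**3.2. Nodes.** The structure for $Q$ has levels $j=0,\dots,J$, with tolerances $\delta_j=2^{J-j}$. The ratio $2^J/r^2$ is of the order of a large constant. A node $v$ of level $j$ has:

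- a center $q_v\in Q$ and a nearest site $s_v$ of $q_v$;
- a symmetric parallelepiped $\Pi_v$, which defines the *zone* $Z_v=Q\cap(q_v+\Pi_v)$;
- the list $X_v=\{s\in S_Q:g_s(q_v)\le\delta_j\}$.

The root has center $o$, parallelepiped $Q-o$ and list $S_Q$. The *children* of a node are the nodes of the next level whose zones meet its zone. To *locate* a point, descend from the root, always choosing a child whose zone contains it.

**3.3. Find the shape of a zone.** The *frame* of a finite set $U$ of vectors is obtained by repeatedly selecting the vector farthest from the span of those already selected, until they span $U$. It has at most $n$ vectors, and
$$\max_{u\in U}|\langle u,h\rangle|\le2^n\max_{\xi\in\mathrm{frame}(U)}|\langle\xi,h\rangle|.\tag{3.2}$$
Indeed, every $u\in U$ has coefficients in $[-1,1]$ in the unnormalized Gram–Schmidt basis $(\xi_i^*)$ of the frame. By induction, $|\langle\xi_i^*,h\rangle|$ is at most $2^{i-1}$ times the maximum on the right.

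Each node $v$ stores the frame $F_v$ of $X_v-s_v$.

The function `shape(q, j)` locates $q$, obtaining nodes $v_0,\dots,v_{j-1}$. It computes the frame $F$ of $\bigcup_{i<j}\delta_i^{-1}F_{v_i}$, and returns
$$\{h:|\langle\xi,h\rangle|\le\kappa_1\text{ for all }\xi\in F\},$$
where $\kappa_1$ is a small constant.

**3.4. Build one level.** Let $k$ be a large constant. To build level $j$, cut each parallelepiped $q_v+\Pi_v$ of level $j-1$ into $k^n$ equal parts. In each part that meets $Q$, choose a point of $Q$ and round it to a dyadic grid of step about $1/(kr)$. These points are the *candidates*.

Process each candidate $q$ as follows.

1. Locate $q$ in a node $v$ of level $j-1$.
2. If $q\in q_{v'}+\frac12\Pi_{v'}$ for an existing child $v'$ of $v$, discard $q$.
3. Otherwise create a node with center $q$ and parallelepiped `shape(q, j)`. Find its nearest site, its list and its frame by scanning $X_v$.
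4. Link the new node to all its parents. To find them, descend from the root, keeping at each level all nodes whose zones meet the new zone.

**3.5. Usage.** Once all levels are built, delete the lists. To answer a query $q$, find its leaf cube, locate $q$ in a node $v$ of level $J$, and return $s_v$.

## 4. Proof of correctness

**PROPOSITION 4.1.** *The constants can be chosen so that, for some constant $\kappa>0$, every level $j$ has the following properties.*

1. *Nearest sites and lists are computed correctly, and $\kappa M_{\delta_j}(q_v)\subseteq\Pi_v\subseteq\frac1{16}M_{\delta_j}(q_v)$ for every node $v$.*
2. *The zones cover $Q$.*
3. *The sets $q_v+\frac\kappa{34}M_{\delta_j}(q_v)$ are pairwise disjoint.*

This implies that queries are answered exactly. If $q\in Z_v$ and $v$ has level $J$, Lemma 2.3(b) gives $g_{s_v}(q)\le1/16$. When $q$ is an integer point this slack is an integer, so it is zero.

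We prove the proposition by induction on $j$.

**4.1. Zones have the right shape.** Let $s_0$ be a nearest site of $q\in Q$, and put
$$\gamma(h)=\max_{s\in S_Q}\frac{2|\langle h,s-s_0\rangle|}{\delta_j+g_s(q)} .$$
The second difference of $\varphi$ at $q$ equals $g_{s_0}(q+h)+g_{s_0}(q-h)$, and
$$g_{s_0}(q+h)=\max_s\big(2\langle h,s-s_0\rangle-g_s(q)\big).$$
Hence
$$\{\gamma\le\tfrac12\}\subseteq M_{\delta_j}(q)\subseteq\{\gamma\le1\}.\tag{4.1}$$
In particular $M_{\delta_j}(q)$ contains a ball of radius $\gtrsim\delta_j/r$. Because of the dummy sites, it lies in a ball of radius $O(r)$. This settles level $0$ when $2^J/r^2$ is large enough.

Now let $j\ge1$, and let $v_0,\dots,v_{j-1}$ be the nodes met when locating $q$. Lemma 2.3(b) gives
$$\{s:g_s(q)\le\delta_i/2\}\subseteq X_{v_i}\subseteq\{s:g_s(q)\le2\delta_i\}.\tag{4.2}$$
For $i=j-1$, this shows that Step 3 finds the correct nearest site and list.

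Let $w_i(h)=\max\{\langle h,s-s'\rangle:s,s'\in X_{v_i}\}$. The second inclusion of (4.2) gives $w_i(h)\le3\delta_i\gamma(h)$.

Conversely, given a site $s$, take the largest $i<j$ with $s\in X_{v_i}$. The first inclusion shows that $s_0\in X_{v_i}$ and $\delta_j+g_s(q)\ge\delta_i/4$. Thus $\gamma(h)\le8\max_iw_i(h)/\delta_i$.

By (3.2), $\gamma(h)$ is therefore within constant factors of $\max_{\xi\in F}|\langle\xi,h\rangle|$. These factors do not depend on $j$. Together with (4.1), this proves Item 1.

**4.2. Zones cover the cube and are separated.** Let $y\in Q$. It belongs to a zone of level $j-1$. By Lemma 2.3(a,c) and the ball contained in $M_{\delta_j}(y)$, there is a candidate $q$ with
$$q-y\in(C/k)M_{\delta_j}(y).$$
Whether or not $q$ is discarded, it lies in $q_{v'}+\frac12\Pi_{v'}$ for a node $v'$ of level $j$. For large $k$, two applications of Lemma 2.3(c) give $M_{\delta_j}(y)\subseteq(16/\kappa)\Pi_{v'}$. So $y\in Z_{v'}$ when $k$ is large enough, which is Item 2.

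The covering property of the earlier levels ensures that Step 4 finds all parents. Thus Step 2 examines every existing node of level $j$ whose zone contains the candidate. A new center is therefore outside $q_{v'}+\frac\kappa2M_{\delta_j}(q_{v'})$ for all earlier nodes $v'$ of its level. Lemma 2.3(d) gives Item 3. ∎

## 5. Complexity

The next estimate is where a dimension is gained.

**PROPOSITION 5.1.** *At a level of tolerance $\delta\le r^2/2$,*
$$\sum_v\big(|X_v|+\delta^{(n-1)/2}\big)\lesssim r^{n-1}\log r .$$

*Proof.* Replace each site by the ball of radius $r$ around it. The distance to the union of these balls is $R(y)=\max(d(y)-r,0)$. The function $\psi(y)=|y|^2-R(y)^2$ is a supremum of affine functions, so it is convex. Let $M'$ and $K'$ be its Macbeath regions and sets of slopes for the tolerance $\delta'=2\delta\le r^2$.

*Step 1: the centers remain separated for $\psi$.* Write $\Delta_h$ for the second difference at $q\in Q$. Since $d$ is $1$-Lipschitz,
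$$2|h|^2-\Delta_h\varphi=\Delta_h(d^2)\le2d(q)\Delta_hd+2|h|^2 .$$
Moreover $\psi\ge\varphi+2rd-r^2$ everywhere, with equality on $Q$. It follows that
$$\Delta_h\psi\ge\Big(1-\frac r{d(q)}\Big)\Delta_h\varphi\ge\tfrac34\Delta_h\varphi .$$
So $M'(q)\subseteq3M_\delta(q)$, and Lemma 2.4 applies to $\psi$ and the centers, with $\theta=\kappa/102$.

*Step 2: a weight with a small integral.* Put $\omega_y(p)=R(y)^2-|y-p|^2$ and $\omega(p)=\max_{y\in Q}\omega_y(p)$. The definition of $K'$ reads
$$K'(q)=\{p:\omega_y(p)\le\omega_q(p)+\delta'\text{ for all }y\}.$$
Since $\omega_p(p)\ge0$, for $q\in Q$ we obtain
$$-\delta'\le\omega\le\omega_q+\delta'\quad\text{on }K'(q).\tag{5.1}$$

Let $\chi=1/(\omega+2\delta')$ on the set $\{\omega\ge-\delta'\}$, which lies within $O(r)$ of $o$. Within distance $2r$ of $o$, we have $\omega\ge5r^2$. Beyond this distance, along any ray from $o$, every $\omega_y$ with $y\in Q$ decreases at rate at least $2r$, and so does $\omega$. As $\omega\le81r^2$, polar coordinates give
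$$\int\chi\lesssim r^{n-2}\log r.\tag{5.2}$$

*Step 3: each set of slopes is large.* Fix a node $v$, and write $q=q_v$ and $d=d(q)$. Consider the sphere with center $q$ and radius $R_1=\sqrt{R(q)^2+\delta'}$. We have $3r\le R_1\le d$.

Let $s\in X_v$ and $t=|s-q|$. Then $0\le t-d\le\delta'/(4d)$ and $R_1-R(q)\ge\delta'/(2d)$, so
$$0\le t-R_1\le r-\frac{\delta'}{4d},\qquad (t-R_1)^2\le r^2-\frac{\delta'}{40}.$$
Let $x_s$ be the radial projection of $s$ on the sphere. Every point $x$ of the sphere satisfies
$$|x-s|^2=(t-R_1)^2+\frac t{R_1}|x-x_s|^2,$$
and $t/R_1\le4/3$. So the spherical cap $|x-x_s|\le\sqrt{\delta'}/8$ lies within distance $r$ of $s$. Its points satisfy $\omega_y(x)\le0$ for all $y$, and $\omega_q(x)=-\delta'$. Hence they belong to $K'(q)$.

Let $\Gamma$ be the union of these caps over $s\in X_v$. Each cap has area $\gtrsim\delta^{(n-1)/2}$. Sites whose caps share a point are within $O(\sqrt\delta)$ of each other, so by (3.1) there are $O(\delta^{(n-1)/2})$ of them. Consequently
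$$\operatorname{area}(\Gamma)\gtrsim|X_v|+\delta^{(n-1)/2}.$$

Let $p$ maximize $\omega_q$ on $K'(q)$. The point of the union of balls nearest to $q$ belongs to $K'(q)$, so $\omega_q(p)\ge0$. The cone with apex $p$ over $\Gamma$ is contained in $K'(q)$, whence
$$\mu(K'(q))\ge\frac{\operatorname{area}(\Gamma)}n\big(R_1-|p-q|\big)\ge\frac{\operatorname{area}(\Gamma)}n\cdot\frac{\omega_q(p)+\delta'}{2R_1}.$$
By (5.1), $\chi\ge1/(\omega_q(p)+3\delta')$ on $K'(q)$. Thus $\mu(K'(q))\inf_{K'(q)}\chi\gtrsim\operatorname{area}(\Gamma)/r$. Lemma 2.4 and (5.2) conclude the proof. ∎

**5.1. Proof of Theorem 2.2.** Let $v$ have level $j$, and let $i\le j+1$. Only $O(1)$ zones $Z_{v'}$ of level $i$ meet $Z_v$. Indeed, Lemma 2.3(a,c), applied at a common point, shows that $M_{\delta_i}(q_{v'})$ and $M_{\delta_i}(q_v)$ agree up to constant dilations. The disjoint sets of Proposition 4.1(3) then have volume $\gtrsim\mu(M_{\delta_i}(q_v))$ and lie in $q_v+CM_{\delta_i}(q_v)$.

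So each node has $O(1)$ children, and each list is scanned $O(1)$ times. Each query takes time $O(\log L)$, and so does each candidate, apart from list scans. Centers and frames have $O(\log L)$ bits, and each geometric test is a linear program of constant size.

The levels with $\delta>r^2/2$ have $O(1)$ nodes in total, each with $O(r^{n-1})$ listed sites. Summing Proposition 5.1 over the other levels gives $O(r^{n-1}\log r)$ nodes and a total list size $O(r^{n-1}\log^2r)$. The construction for $Q$ therefore takes time $O(r^{n-1}\log^2L)$. Finally,
$$\sum_Qr^{n-1}\lesssim\sum_mN_mm^{n-1}\lesssim\Lambda\log L,$$
which gives the stated bounds. ∎

**5.2. Discussion.** The exponent is optimal. The answers determine $S$, and the subsets of one facet of the search space have skin $O(L^{n-1})$ and require $\Omega(L^{n-1})$ bits.

We can now answer the two questions of [17] on the grid.

**COROLLARY 5.2.** *Let a kd-tree with $T$ nodes represent $W$, and let $S=\partial W\cap\mathbb Z^n$ as in Section 2.1. The exact distances to $\partial W$ of the corners and centers of all its zones can be computed in time $O(\Lambda\log^3L+T\log L)$. An integer point of $W$ farthest from $\partial W$ can be found in time $O(\Lambda\log^{C}L)$, where $C$ depends only on $n$.*

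*Proof.* The first claim takes $O(T)$ queries.

For the second, test the corners of the unit leaves directly. Every other leaf cube avoids $\partial W$, so one lookup in the *kd*-tree tells whether it lies in $W$. On a final zone $Z_v$, we must maximize the convex function $|q-s_v|^2$ over integer points. The maximum is attained at a vertex of their convex hull. In fixed dimension, Hartmann's algorithm [12] lists these vertices in time polynomial in the encoding length of $Z_v$, which is $O(\log L)$. ∎

## 6. The Voronoi diagram in dimension three

We now prove Theorem 2.1. Distances and slacks refer again to the whole set $S$.

**6.1. Edges between two lattice sets.** Call two non-empty finite sets $A,B$ *separated* if some affine function takes values in $[-2,-1]$ on $A$ and in $[1,2]$ on $B$. Let $H$ be its zero set. For $a\in A$ and $b\in B$, the segment $[a,b]$ meets $H$ at
$$p_{ab}=(1-t)a+tb,\qquad t=t_{ab}\in[\tfrac13,\tfrac23].$$
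The section $\Sigma=H\cap\operatorname{conv}(A\cup B)$ is the convex hull of these points.

Fix a pair $(a,b)$, put the origin at $p_{ab}$, and let $\pi$ be the projection on $H$ along $b-a$. Then
$$\Sigma\subseteq\pi(\operatorname{conv}A)+\pi(\operatorname{conv}B)\subseteq6\Sigma.\tag{6.1}$$
The first inclusion holds because both summands contain $0$. For the second, $p_{ab'}=t_{ab'}\,\pi b'$ gives $\pi b'\in3\Sigma$ for every $b'\in B$, and likewise for $A$.

**LEMMA 6.1.** *Let $A,B\subseteq\mathbb Z^4$ be separated, and let $P=\operatorname{conv}(A+B)$. For every $\eta>0$, the number of edges of $\operatorname{conv}(A\cup B)$ joining $A$ to $B$ is*
$$\lesssim\big|(P-P)\cap\mathbb Z^4\big|^{1/2+\eta}.$$

*Proof.* Let $v(P)$ be $(\dim P)!$ times the volume of $P$, measured with respect to the lattice of its affine hull. This is a positive integer. It is monotone under inclusion of lattice polytopes, even of different dimensions, because forming a lattice pyramid multiplies it by a positive integer.

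By Blichfeldt's averaging argument, some translate of $P$ contains at least $v(P)/24$ lattice points. So $v(P)\le24\,|(P-P)\cap\mathbb Z^4|$, and it suffices to bound the number of edges by $O(v(P)^{\alpha})$, where $\alpha=\frac12+\eta$.

Let $k=\dim\Sigma\le3$. If $k=0$ there is at most one edge. Otherwise every edge crosses $H$ on the relative boundary of $\Sigma$.

We use the following form of the economic cap covering theorem [6, 7]. For small $\tau>0$, the boundary of a $k$-dimensional convex body of volume $1$ can be covered by $O(\tau^{-(k-1)/(k+1)})$ caps, each of volume $O(\tau)$. Here a cap is the intersection of the body with a halfspace, and the case $k=1$ is trivial. For $\Sigma$, this gives at most $G=C\tau^{-1/2}$ caps.

Write one cap as $\{p\in\Sigma:f(p)\le h\}$, where $f$ is affine and has minimum $0$ on $\Sigma$. By linear programming duality, $f$ extends from $H$ to an affine function that is nonnegative on $A\cup B$.

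Let $A',B'$ be the sets of endpoints of the edges that cross this cap, ignoring the cap if there are none. Define $\Sigma'$ and $P'$ from $A'$ and $B'$. These edges remain edges of $\operatorname{conv}(A'\cup B')$. We have $f\le3h$ on $A'\cup B'$, so $\Sigma'$ lies in the threefold dilation of the cap about a zero of $f$ in $\Sigma$. Its $k$-volume is thus $O(\tau)$ times that of $\Sigma$.

Suppose that $\dim\Sigma'=\dim\Sigma$ and $\dim P'=\dim P$. We claim that
$$v(P')\le C'\tau\,v(P).\tag{6.2}$$
Apply (6.1) to both configurations with the same pair $(a,b)\in A'\times B'$. It shows that the $k$-volume of $\pi P'$ is $O(\tau)$ times that of $\pi P$. If $\dim P=k$, then $\pi$ preserves ratios of volumes, and (6.2) follows. Otherwise $\dim P=k+1$. The volume of a convex body is then comparable to the volume of its projection times its longest chord in the direction of projection. This chord is no longer for $P'$ than for $P$, so (6.2) holds again.

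Fix $\tau$ so small that $C'\tau<1$ and $G(C'\tau)^\alpha\le1$. This is possible because $\alpha>\frac12$. Put $e=\dim\Sigma+\dim P\le7$.

We show that there are at most $G^ev(P)^\alpha$ edges, by induction on $e$ and then on $v(P)$. A cap in which a dimension drops contributes at most $G^{e-1}v(P)^\alpha$ edges, by monotonicity. By (6.2), any other cap contributes at most
$$G^e(C'\tau v(P))^\alpha\le G^{e-1}v(P)^\alpha .$$
There are at most $G$ caps, which completes the induction. ∎

**6.2. Group the edges into tubes.** For each edge counted in Theorem 2.1, fix an order $(a,b)$ and a witness $q$ of radius $R\le6L$. Put $\nu=(q-a)/R$. Let $\rho$ and $m$ be the powers of two such that
$$\rho\le|a-b|<2\rho,\qquad m\le R<2m .$$
Then $1\le\rho\le2m$, and there are $O(\log^2L)$ classes $(\rho,m)$.

Within a class, take a grid of cubes of diameter $\rho/100$. Two edges belong to the same *tube* if their points $a$, $b$ and $m\nu$ lie respectively in the same cubes.

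**LEMMA 6.2.** *A class has $O(\Lambda/\rho^2)$ non-empty tubes.*

*Proof.* Choose one edge in each tube, and consider the segment of points $z=a+t\nu$ with $m/4\le t\le m/2$. The site $a$ is nearest to $y=a+2t\nu$. For two such points we therefore have $\langle y-y',a-a'\rangle\ge0$, which gives
$$|a-a'|^2+|y-y'|^2\le4|z-z'|^2 .$$
If $|z-z'|\le2\rho$, it follows that $|a-a'|$, $|b-b'|$ and $m|\nu-\nu'|$ are all $O(\rho)$. So every point of space lies in the $\rho$-neighborhoods of $O(1)$ segments.

Each neighborhood has volume $\gtrsim m\rho^2$. All of them lie in the $3m$-neighborhood of $S$, whose volume is $O(m\Lambda)$ by the definition of the skin and because $\frac12\le m\le6L$. ∎

**6.3. Count the edges of one tube.**

**PROPOSITION 6.3.** *A tube contains $O(\rho^{2+4\eta})$ edges.*

*Proof.* Let $A$ and $B$ be the sets of first and second endpoints of its edges.

*Step 1: coordinates.* Take one edge $(a_0,b_0)$ of the tube, with witness $q_0$ and direction $\nu_0$. Choose orthonormal coordinates with origin at its midpoint, first axis along $b_0-a_0$, and $q_0$ on the nonnegative third axis. Then $A$ and $B$ are separated, and $H$ is the plane where the first coordinate vanishes.

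We have $|\nu_0-e_3|\lesssim\rho/m$. If $s$ is an endpoint of an edge of the tube, with witness $q$ and radius $R$, then $\nu_s=(q-s)/R$ is also within $O(\rho/m)$ of $e_3$. The two open witness balls contain no site, so
$$\langle s-a_0,\nu_0\rangle\le\frac{|s-a_0|^2}{2m},\qquad\langle a_0-s,\nu_s\rangle\le\frac{|s-a_0|^2}{2m}.$$
As $|s-a_0|\le3\rho$, we obtain
$$|s_2|\lesssim\rho,\qquad|s_3|\lesssim\rho^2/m,\qquad|q_2|\lesssim\rho,\qquad|q_3|\lesssim m.\tag{6.3}$$

Put $\lambda=2m/\rho\ge1$, and define $T:H\to\mathbb R^2$ by $T(0,p_2,p_3)=(p_2,\lambda p_3)$. For all $a\in A$, $b\in B$ and all witnesses $q$ of the tube, let
$$y_{ab}=Tp_{ab},\qquad x_q=(q_2,q_3/\lambda).$$
By (6.3), these vectors have length $O(\rho)$.

*Step 2: a convex function of two variables.* With $t=t_{ab}$, define
$$\ell_{ab}(x)=2\langle x,y_{ab}\rangle-(1-t)|a|^2-t|b|^2,\qquad f=\max_{A\times B}\ell_{ab}.$$
Since $\langle x_q,y_{ab}\rangle=\langle q,p_{ab}\rangle$, we have
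$$\ell_{ab}(x_q)=|q|^2-(1-t)|q-a|^2-t|q-b|^2.$$
The maximum is attained by the edge that $q$ witnesses. Hence, for every pair $(a,b)$,
$$f(x_q)-\ell_{ab}(x_q)=(1-t)g_a(q)+tg_b(q).\tag{6.4}$$

*Step 3: families of edges.* Let $M$ and $K$ now refer to the convex function $F(x)=f(x)+|x|^2$. Its Macbeath regions are contained in those of $f$.

Select a maximal set of edges $(a_i,b_i)$, with witnesses $q_i$ and points $x_i=x_{q_i}$, such that the sets $x_i+\frac1{34}M_1(x_i)$ are disjoint. By Lemma 2.3(d), each edge of the tube can be assigned to an index $i$ with $x_q\in x_i+\frac12M_1(x_i)$. Assign each selected edge to its own index. Let $A_i,B_i$ be the sets of endpoints of the $i$-th family.

For an edge $(a,b)$ of this family, $f-\ell_{ab}$ vanishes at $x_q$. By Lemma 2.3(b) for $f$, it is at most $1$ at $x_i$. So (6.4) gives
$$g_s(q_i)\le3\qquad\text{for all }s\in A_i\cup B_i.\tag{6.5}$$

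Let $Y_i=\operatorname{conv}\{y_{ab}:a\in A_i,\ b\in B_i\}$, let $D$ be the unit disk, and put $\sigma_i=\mu(Y_i+D)$. Then $\sigma_i\ge1$, and $\sigma_i$ bounds both the area and the perimeter of $Y_i$.

For $y\in Y_i$ and $e\in D$, (6.4) and (6.5) give the first of the inequalities
$$f(x)\ge f(x_i)+2\langle y,x-x_i\rangle-3,\qquad|x|^2\ge|x_i|^2+2\langle x_i+e,x-x_i\rangle-1,$$
and the second follows by expanding $|x-x_i-e|^2\ge0$. Thus $x_i+Y_i+D\subseteq K_4(x_i)$.

The function $F$ is $O(\rho)$-Lipschitz on $x_i+D$, so all the sets $K_4(x_i)$ lie in one disk of radius $O(\rho)$. Lemma 2.4, with $\delta=4$, $\theta=1/136$ and $\chi=1$, yields
$$\sum_i\sigma_i\lesssim\rho^2.\tag{6.6}$$

*Step 4: the lattice polytope of a family.* Let $u=b_i-a_i$, let $\pi$ be the projection on $H$ along $u$, and put
$$U=\operatorname{conv}(A_i-A_i)+\operatorname{conv}(B_i-B_i).$$
By (6.1), $T\pi U\subseteq6(Y_i-Y_i)$. As $T^{-1}$ is a contraction, $\pi U$ has area and perimeter $O(\sigma_i)$.

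We claim that $U$ also has length $O(\sigma_i)$ along $u$. Let $z=a-a'$ with $a,a'\in A_i$. Write $z=\pi z+\beta u$, and put $w=q_i-(a+a')/2$. Then:

- $|\langle z,w\rangle|=\frac12|g_a(q_i)-g_{a'}(q_i)|\le\frac32$, by (6.5);
- $|\langle\pi z,w\rangle|\lesssim\rho\,|T\pi z|\lesssim\rho\sigma_i$, by (6.3);
- $\langle u,w\rangle\ge\frac12|u|^2-\frac{\rho}{100}|u|\ge\frac13\rho|u|$, because $q_i$ is equidistant from $a_i$ and $b_i$.

Therefore $|\beta u|\lesssim\sigma_i$. The symmetric argument applies to $B_i-B_i$, and linearity extends the bound to $U$. The unit neighborhood of $U$ thus has volume $O(\sigma_i^2)$, so $U$ contains $O(\sigma_i^2)$ integer vectors.

Return to the original coordinates, and lift each site to $\hat s=(s,|s|^2)\in\mathbb Z^4$. Let $P_i=\operatorname{conv}(\hat A_i+\hat B_i)$. A point $(z,\zeta)$ of $P_i-P_i$ satisfies $z\in U$, and $|\zeta-2\langle q_i,z\rangle|\le6$ by (6.5). Hence
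$$\big|(P_i-P_i)\cap\mathbb Z^4\big|\lesssim\sigma_i^2 .$$

*Step 5: conclusion.* If $q$ witnesses $(a,b)$, then $|s|^2-2\langle q,s\rangle$ is minimized over the sites exactly at $a$ and $b$. So every edge of the $i$-th family lifts to an edge of $\operatorname{conv}(\hat A_i\cup\hat B_i)$. By Lemma 6.1, the family has $O(\sigma_i^{1+2\eta})$ edges. Summing with (6.6) proves the proposition. ∎

**6.4. Proof of Theorem 2.1.** Lemma 6.2 and Proposition 6.3 bound the number of edges by $O(\Lambda L^{4\eta}\log^2L)$. Since $\eta$ is arbitrary, the first claim follows.

A Voronoi cell restricted to $[0,L]^3$ is a convex polytope. Apart from at most six facets, each of its facets contains a witness of a distinct Delaunay edge, of radius at most $\sqrt3L$. By Euler's formula, its number of faces is linear in its number of facets. This proves Item 1.

For Item 2, consider a ball of radius $R$ whose boundary passes through $a\in S$, with inner unit normal $\nu$ at $a$. Some corner $z$ of $[-L,2L]^3$ satisfies $\langle z-a,\nu\rangle\ge L$ and $|z-a|^2\le12L^2$. This corner is interior to the ball if $R>6L$. So the first claim counts all Delaunay edges between points of $S$. Only $O(N)$ edges involve a corner, and Euler's formula applies as before. ∎

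**6.5. Discussion.** Integrality is essential. Erickson's helix [10], scaled so that its points are at least one unit apart, has skin $O(L^2)$ and $\Omega(L^3)$ Delaunay edges with witnesses of radius $O(L)$.

The skin cannot be replaced by the number of sites. The two segments of integer points $(i,L/2,0)$ and $(L/2,j,L)$, for $0\le i,j\le L$, have $N=O(L)$ and $\Lambda=\Theta(L^2)$. Each of the $(L+1)^2$ pairs has a witness of the form $(i,j,z)$ in the search space.

## 7. Conclusion and perspectives

For boundaries of skin $O(L^{n-1})$, the dimension saved by the *kd*-tree is kept, up to logarithms, when one computes exact distances on the grid or a deepest grid point. In dimension three, the whole Voronoi diagram inside the search space has size $O(L^{2+\eta})$.

The following questions are left open:

- Does Theorem 2.1 hold without a bound on the radius of the witnesses, that is, without the enclosing corners?
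- Does it hold for $n\ge4$, and can $L^\eta$ be replaced by a power of $\log L$?
- Can the constants of Theorem 2.2, which in our analysis grow at least exponentially with $n$, be made practical?
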